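# SECOND ORDER CONVERGENCE OF PATTERN SEARCH WITH FINITELY MANY DIRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abramson proved that generalized pattern search (GPS) yields nonnegative curvature along certain poll directions at its limit points. Direct search methods known to attain the classical second order necessary condition draw on infinitely many directions. We show that finitely many suffice. We construct GPS methods that have no search step, only compare function values, refine the mesh by a fixed factor, and choose their poll sets at random from a fixed finite family. For unconstrained minimization of a $C^2$ function, from every starting point and with probability one, either the iterates are eventually constant or the Hessian is positive semidefinite at every limit of a refining subsequence. Saddle points may be degenerate and need not be isolated. Outside a null set of starting points, the exception for eventually constant iterates can be dropped. The guarantee for every starting point can be achieved with directions on $2n-1$ lines, and no GPS method without a search step achieves it with fewer. For rational linear constraints and almost every starting point, we obtain almost surely the classical reduced Hessian condition at those limits that satisfy linear independence and strict complementarity.

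**Key words.** pattern search, derivative-free optimization, second order optimality conditions, saddle points, randomized polling, complement property

## 1. Introduction

We study generalized pattern search (GPS) for the problem

$$\min_{x\in X} f(x),\qquad X=\{x\in\mathbb R^n: a_i^Tx\ge b_i,\ i=1,\dots,n_c\},\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ and the vectors $a_i$ are rational. Infeasible trial points are assigned the value $\infty$. The case $X=\mathbb R^n$ is included.

First order convergence of GPS is due to Torczon [18], to Lewis and Torczon [15] under linear constraints, and to Audet and Dennis [6] under weaker smoothness. Audet [4] showed that second order conditions can fail. Abramson [1] identified a part of them that survives: if an orthonormal basis and its negative are polled, the curvature at the limit is nonnegative along that basis. This excludes saddle points whose Hessian has negative trace, but not those with a narrow cone of negative curvature.

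Later work obtains the full condition by enlarging the supply of directions. Abramson and Audet [2], and Dzahini and Wild [11] in a stochastic setting, use asymptotically dense directions. Abramson, Frimannslund, and Steihaug [3] and Gratton, Royer, and Vicente [12] poll along eigenvectors of approximate Hessians. Lucchi, Orvieto, and Solomou [16] sample the sphere or run a derivative-free power iteration. Audet, Bouchet, and Bourdin [5] even obtain local minimizers, through an extra step whose trial points become dense near the limit. None of these methods is confined to a finite set of directions fixed in advance.

For methods that use derivatives, saddle points can be avoided without looking for negative curvature. Lee et al. [14] prove this for almost every starting point. Chen, Li, and Lu [9] and Chen, Li, and Li [8] treat randomized coordinate gradient descent near nondegenerate saddle points. These analyses linearize a smooth iteration, whereas a GPS iteration is a discontinuous, piecewise translation.

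Our purpose is to obtain the classical second order condition inside the class studied in [1], with an empty SEARCH step. We randomize only the choice and order of the poll directions. In the unconstrained case the condition then holds almost surely at limits of refining subsequences near which $f$ is $C^2$, from every starting point, unless the iterates are eventually constant (Theorem 5.2). No parameter of the method depends on $f$, and no poll direction need have negative curvature. The directions must not lie in the union of two hyperplanes, and without this condition the theorem fails for every GPS method with an empty SEARCH step (Theorem 5.4). Theorem 5.5 treats linear constraints under linear independence and strict complementarity.

Our results concern a randomized subclass of GPS, so they are consistent with the counterexamples in [1, 4]. We do not address nonlinear constraints or complexity.

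Section 2 describes the method and Section 3 collects known results. Section 4 analyzes the iterates near a point of negative curvature. Section 5 contains the second order theorems, and Section 6 concludes.

**Notation.** We write $\pm V=V\cup(-V)$. Hyperplanes pass through the origin. A *strict saddle* is a stationary point near which $f$ is $C^2$ and at which the Hessian has a negative eigenvalue.

## 2. Generalized Pattern Search Algorithms

A GPS method uses a finite set $D\subset G\mathbb Z^n$ of directions, with $G$ nonsingular, a rational $\tau>1$, and integers $w^-\le-1$ and $w^+\ge0$. When the SEARCH step is empty, iteration $k$ polls the points $x_k+\Delta_kd$ for $d$ in a positive spanning set $D_k\subseteq D$.

If a point with a strictly lower value is found, it becomes $x_{k+1}$ and the iteration is *successful*. Otherwise $x_{k+1}=x_k$. The mesh size becomes $\Delta_{k+1}=\tau^{w_k}\Delta_k$, where the integer $w_k$ lies in $[0,w^+]$ after a success and in $[w^-,-1]$ after a failure. We always assume $x_0\in X$ and $f(x_0)<\infty$.

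The condition we need on the directions was introduced by Balan, Casazza, and Edidin [7] for phase retrieval.

**DEFINITION 2.1.** *A finite set $V$ of nonzero vectors in a space $E$ of dimension $m\ge1$ has the* complement property *if it is not contained in the union of two hyperplanes of $E$.*

No set of $2m-2$ vectors has this property. The $2m-1$ integer vectors $(1,t,\dots,t^{m-1})^T$, $t=1,\dots,2m-1$, have it, because any $m$ of them are independent. So do the coordinate vectors together with their pairwise sums, because no nonzero quadratic form vanishes on all of them.

**LEMMA 2.2.** *Let $V$ have the complement property in $E$. There are linear coordinates on $E$, with Euclidean norm $|\cdot|$, and a constant $\kappa\in(0,1]$ such that $|d|\le1$ on $V$ and the following hold.*

*(a) For every basis $B\subset\pm V$ and every $g$, some $d\in\pm B$ has $g^Td\le-\kappa|g|$.*

*(b) For every unit vector $v$ and every $g$, some $d\in\pm V$ has*
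$$v^Td\ge\kappa,\qquad g^Td\le-\kappa|g|+2\max\{v^Tg,0\}.$$

*(c) For every unit vector $u$, there is a basis $B\subset V$ with $|u^Td|\ge\kappa$ for all $d\in B$.*

*Proof.* Since $V$ spans $E$, we can choose coordinates in which $\sum_{d\in V}dd^T=I$. Then $|d|\le1$ on $V$.

Let $y,z$ be unit vectors with $y^Tz\ge0$. The numbers $(y^Td)(z^Td)$, $d\in V$, have sum $y^Tz\ge0$, and by the complement property they are not all zero. Their maximum is therefore positive, and by compactness it is at least some $\kappa>0$ independent of $y,z$. Both factors have modulus at most one, so

$$y^Td\ge\kappa\ \text{ and }\ z^Td\ge\kappa\quad\text{for some }d\in\pm V.\tag{2.1}$$

As there are finitely many bases, (a) holds after decreasing $\kappa$.

For (b), put $t=\max\{v^Tg,0\}$ and $g'=g-tv$, so that $v^Tg'\le0$. Apply (2.1) with $y=v$ and $z=-g'/|g'|$, or with $z=v$ if $g'=0$. Then $g^Td\le-\kappa|g'|+t\le-\kappa|g|+2t$.

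If (c) failed, some unit vector $z$ would be orthogonal to every $d\in V$ with $|u^Td|\ge\kappa$. Choosing its sign so that $u^Tz\ge0$ contradicts (2.1) with $y=u$. ■

Fix $V$ with the complement property, a rational $\tau>1$, and an integer

$$L\ge640\,\kappa^{-6}.\tag{2.2}$$

Let $\mathcal B$ be the set of ordered bases of $E$ formed from elements of $\pm V$. The *draws* $\omega_k=(B_k',\ell_k)$ are independent and uniform on $\mathcal B\times\{1,L\}$. Each value has probability $p=1/(2|\mathcal B|)$.

> **ALGORITHM 2.3.** Given $x_0$ and $\Delta_0>0$, for $k=0,1,\dots$:
>
> 1. If $k\ge1$ and iteration $k-1$ was unsuccessful, set $B_k=B_{k-1}$. Otherwise set $B_k=B_k'$. Write $B_k=(d_1,\dots,d_m)$.
> 2. Poll $x_k+\ell_k\Delta_kd$ for $d=d_1,\dots,d_m,-d_1,\dots,-d_m$, in this order.
> 3. Accept the first point with a strictly lower value and set $\Delta_{k+1}=\Delta_k$. If there is none, set $x_{k+1}=x_k$ and $\Delta_{k+1}=\Delta_k/\tau$.

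For $E=\mathbb R^n$ and $V\subset G\mathbb Z^n$, this is a GPS method with $D=\pm V\cup\pm LV$, $D_k=\pm\ell_kB_k$, $w^-=-1$, and $w^+=0$. It uses at most $2n$ evaluations per iteration, and $\tau=2$ is allowed.

## 3. Existing Convergence Results

A *refining subsequence* is a subsequence of iterates, taken at unsuccessful iterations, along which $\Delta_k\to0$.

**THEOREM 3.1** ([6, 18]). *If the iterates of a GPS method are bounded, then $\liminf_k\Delta_k=0$ and a convergent refining subsequence exists.*

The result that we strengthen is the following.

**THEOREM 3.2** ([1, Theorem 5.9]). *Let $X=\mathbb R^n$, let the iterates be bounded, and let $f$ be $C^2$ near the limit $\hat x$ of a refining subsequence. If $D_k$ contains a fixed orthonormal basis and its negative infinitely often in the subsequence, then $d^T\nabla^2f(\hat x)d\ge0$ for each $d$ in that basis. In particular, $\nabla^2f(\hat x)$ has nonnegative trace.*

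The linearly constrained analogue concerns the reduced Hessian [1, Theorem 5.15 and Corollary 5.16]. We also use Lévy's zero–one law.

**THEOREM 3.3** (see [10]). *If $(\mathcal F_k)$ is a filtration and $\mathcal E\in\sigma(\bigcup_k\mathcal F_k)$, then $\mathbb P(\mathcal E\mid\mathcal F_k)$ converges almost surely to the indicator of $\mathcal E$.*

## 4. GPS and Negative Curvature

We start with an obstruction that no finite set of directions can remove. It is the phenomenon of [1, Examples 5.1 and 5.10].

**EXAMPLE 4.1.** *Let $n\ge2$, and let $v$ be a unit vector parallel to no element of $D$. For small $\delta>0$, the function $f(x)=\|x\|^2-(1+\delta)(v^Tx)^2$ is positive at every nonzero $d\in D$. A GPS method with an empty SEARCH step that reaches the strict saddle $0$ stays there.*

We show that, apart from such stalling, Algorithm 2.3 escapes from a strict saddle with probability bounded away from zero. To cover linear constraints later, we let the objective change slightly at each refinement.

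Work in the coordinates of Lemma 2.2. Let $H$ be a symmetric matrix with a negative eigenvalue, let $C>0$, and let $U=\{x:|x|\le r\}$. Let $F,F_0,F_1,\dots$ be $C^2$ functions that satisfy, on $U$,

$$\|\nabla^2F-H\|\le\epsilon,\qquad\|\nabla^2F_j-H\|\le\epsilon,\qquad|\nabla F_j-\nabla F|\le C\tau^{-j}\Delta_0.\tag{4.1}$$

The *local process* is Algorithm 2.3, with any prescribed $B_0$, in which $F_j$ is the *current objective* while the mesh size equals $\tau^{-j}\Delta_0$. It is stopped if a trial point leaves $U$. Put $g_k=\nabla F(x_k)$, and let $h_k$ be the gradient of the current objective at $x_k$. Thus $|h_k-g_k|\le C\Delta_k$.

Dividing all functions by $\|H\|$ does not change the process, so we assume $\|H\|=1$ in this section. Let $v$ be a unit eigenvector for the least eigenvalue $-\mu<0$. We always take

$$\epsilon\le\mu\kappa^2/4.$$

For $d\in\pm V$ and $t=\ell_k\Delta_k$, Taylor's theorem bounds the change of the current objective from $x_k$ to $x_k+td$:

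$$-t|h_k|+\tfrac12t^2(d^THd-\epsilon)\ \le\ \text{change}\ \le\ t\,h_k^Td+t^2.\tag{4.2}$$

If this step is accepted, then

$$|g_{k+1}-g_k-tHd|\le\epsilon t,\qquad|h_{k+1}-h_k-tHd|\le\epsilon t.\tag{4.3}$$

In particular, each gradient changes by at most $2t$. By (4.2) and Lemma 2.2(a),

$$\text{iteration }k\text{ is successful whenever }|h_k|>\ell_k\Delta_k/\kappa.\tag{4.4}$$

Let $u$ be a unit eigenvector of $H$ whose eigenvalue has modulus one. Fix an ordering $B^*$ of the basis that Lemma 2.2(c) provides for $u$. Then $|Hd|\ge|u^Td|\ge\kappa$ on $\pm B^*$, so by (4.3),

$$\text{an accepted step along }\pm B^*\text{ changes each of }g,h\text{ by at least }\kappa\ell_k\Delta_k/2.\tag{4.5}$$

Put $R=80\kappa^{-4}$. We call iteration $k$

- *free* if iteration $k-1$ was successful, so that $B_k=B_k'$;
- *steep* if $|h_k|\ge R\Delta_k$;
- *tilted* if $|v^Th_k|\ge4\Delta_k/\kappa$.

A free iteration is *steered* if $\ell_k=1$ and the first direction polled is one given by Lemma 2.2(b) for $v$ and $h_k$. Every free iteration is steered for a suitable draw. Since $v^THd=-\mu v^Td$, (4.3) shows that

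$$\text{accepting the first trial of a steered iteration lowers }v^Tg\text{ and }v^Th\text{ by at least }\mu\kappa\Delta_k/2.\tag{4.6}$$

The first lemma accumulates these gains until an iteration is tilted. When $\mu$ is small this may take many refinements. The long poll makes it possible to refine the mesh without giving up what has been gained.

**LEMMA 4.2.** *There is an integer $N_1$, depending only on $\kappa,\tau,\mu,C$, with the following property. Suppose that $|g_k|\ge\kappa\Delta_k/4$, that iteration $k$ is free or has $B_k=B^*$, and that $|x_k|+N_1L\Delta_k\le r$. Then some sequence of at most $N_1$ draws leads to a tilted iteration.*

*Proof.* We prescribe the draws and stop as soon as an iteration is tilted. There are two building blocks.

A *refinement phase* polls with the basis $B^*$ and $\ell=L$ as long as the iteration is not steep. A success ends the phase, by (4.5) and $\kappa L/2\ge2R$. A failure keeps $g$ and the basis, and divides $\Delta$ by $\tau$.

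A *round* begins at a steep iteration. It consists of one iteration with $\ell=1$ and any basis, followed by $T=\lceil32\kappa^{-4}\rceil$ steered iterations. The first iteration succeeds by (4.4). At each later iteration of the round,
$$|h|\ge(R-2T)\Delta\ge14\kappa^{-4}\Delta.$$
As the iteration is not tilted, its first direction satisfies
$$h^Td\le(-14\kappa^{-3}+8\kappa^{-1})\Delta\le-6\Delta,$$
and is accepted by (4.2). Thus the mesh size is constant during a round, and the next iteration is free.

Begin with a refinement phase. Since $|h|\ge|g|-C\Delta$, it ends within $\lceil\log_\tau(4(R+C)/\kappa)\rceil$ iterations. Let $\delta$ be the mesh size at that point. Choose the sign of $v$ so that $\psi:=-v^Tg\ge0$ there, and perform a round.

*Case 1: $\mu>\kappa^2/2$.* By (4.6), the steered iterations lower $v^Th$ by at least $T\mu\kappa\delta/2>8\delta/\kappa$. Hence a tilted iteration is reached by the end of this round.

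*Case 2: $\mu\le\kappa^2/2$.* Now $Hu=u$, so $H\succeq uu^T-\mu I$ and $d^THd\ge\kappa^2/2$ on $\pm B^*$. In a refinement phase, the lower bound in (4.2) is at least
$$L\Delta^2(-R+L\kappa^2/8),$$
which is nonnegative by (2.2). Every poll in such a phase therefore fails, and $\psi$ does not change.

In a round with mesh size $\Delta$, the first step lowers $\psi$ by at most $(\mu+\epsilon)\Delta\le2\mu\Delta$. The remaining steps raise it by at least $T\mu\kappa\Delta/2\ge16\mu\Delta$. The net gain is at least $\mu\Delta$.

Continue by alternating refinement phases, possibly empty, with rounds. Put $C'=C+4/\kappa$. Consider any iteration after the first round that belongs to a refinement phase or begins a round. Since it is not tilted,
$$\mu\delta\le\psi<C'\Delta\le C'\delta.$$
Hence $\Delta>\mu\delta/C'$, which bounds the number of failures. Each completed round raises $\psi$ by at least $\mu^2\delta/C'$, which bounds the number of rounds. Both bounds depend only on $\kappa,\tau,\mu,C$.

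In either case this gives $N_1$. The hypothesis on $|x_k|$ keeps the trial points of these iterations in $U$. ■

Prescribing draws all the way to the boundary of $U$ would give a probability that vanishes as $\Delta\to0$. The next lemma shows that a bounded number of prescribed draws is enough.

**LEMMA 4.3.** *For every $M>0$ there are an integer $N$ and constants $\epsilon_1,\eta>0$, depending only on $V,L,H,M$, with the following property. Suppose that $\epsilon\le\epsilon_1$, that iteration $k$ is tilted, and that*
$$|h_k|\le M\Delta_k,\qquad|x_k|\le r/2,\qquad NL\Delta_k\le r/2.$$
*Then, with conditional probability at least $p^N/2$, a run of consecutive successful iterations starting at $k$ lowers the current objective by at least $\eta r^2$ before the process is stopped.*

*Proof.* Let $\mu_0$ be the least modulus of a negative eigenvalue of $H$. Put
$$\gamma=\mu_0p\kappa/64,\qquad\theta=\mu_0(p\kappa/32)^2.$$
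Then $\sqrt{\mu_0\theta}=2\gamma$, $p\kappa\gamma/4=4\theta$, and $\theta\le\mu\kappa^2/16$. Choose $N\ge\max\{6,16/p\}$ and $\epsilon_1>0$ so that

$$\gamma N>L/\kappa,\qquad4ML/N+4\epsilon_1L^2\le\theta,\qquad M/N+2\epsilon_1L\le\gamma.\tag{4.7}$$

Renumber so that $k=0$, and write $\Delta$ for the mesh size. Let $\mathcal S(j)$ be the statement that iterations $0,\dots,j-1$ are successful and together lower the current objective by at least $\theta j^2\Delta^2$. Let $J$ be the largest number of the form $2^iN$, $i\ge0$, with $JL\Delta\le r/2$. The trial points of the first $J$ iterations lie in $U$.

By (4.2), we have the following fact:

$$\text{if }|h|\ge2\Delta/\kappa\text{ and }h^Td\le-\kappa|h|,\text{ the step }\Delta d\text{ lowers the objective by at least }\kappa\Delta|h|/2.\tag{4.8}$$

*The first $N$ iterations.* Choose the sign of $v$ so that $v^Th_0\le-4\Delta/\kappa$. Prescribe $\ell_0=1$, followed by $N-1$ steered iterations. This has probability at least $p^N$.

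Iteration $0$ succeeds by (4.4), and it leaves $v^Th_1\le-2\Delta/\kappa$. By induction, using Lemma 2.2(b), (4.6), and (4.8), each steered iteration $i$ accepts its first trial and has
$$|h_i|\ge-v^Th_i\ge2\Delta/\kappa+(i-1)\mu\kappa\Delta/2.$$
The total decrease is at least $\mu\kappa^2(N-1)(N-2)\Delta^2/8\ge\theta N^2\Delta^2$. Hence $\mathcal S(N)$ holds.

*The remaining iterations.* For each $i\ge N$, designate one draw, depending only on the past, with $\ell_i=1$ and with a first basis vector $d$ satisfying $h_i^Td\le-\kappa|h_i|$. If the process has been stopped, designate any draw. Call $i$ *good* if the designated draw occurs. Conditionally on the first $N$ draws, these events are independent and have probability $p$.

By Chebyshev's inequality, the block $j\le i<2j$ has fewer than $pj/2$ good indices with probability at most $4/(pj)$. Summing over $j=N,2N,4N,\dots$ gives at most $8/(pN)\le1/2$. So with conditional probability at least $1/2$, every such block has at least $pj/2$ good indices. Assume this.

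Suppose that $\mathcal S(j)$ holds for one of these values $j$, with $2j\le J$. Let $j\le i<2j$, and suppose that all iterations before $i$ were successful. Put $s=(x_i-x_0)/\Delta$, so that $|s|\le2Lj$. The decrease so far is at least $\theta j^2\Delta^2$, so Taylor's theorem and (4.7) give
$$-s^THs\ \ge\ 2\theta j^2-2M|s|-\epsilon|s|^2\ \ge\ \theta j^2.$$
Expanding $s$ in eigenvectors shows that $|Hs|^2\ge-\mu_0s^THs$. Hence $|Hs|\ge2\gamma j$, and
$$|h_i|/\Delta\ \ge\ |Hs|-M-\epsilon|s|\ \ge\ \gamma j\ >\ L/\kappa.$$

By (4.4), iteration $i$ succeeds whatever the draw. It is also free, so if $i$ is good, (4.8) gives a decrease of at least $\kappa\gamma j\Delta^2/2$. Thus the whole block is successful and lowers the objective by at least
$$\frac{pj}{2}\cdot\frac{\kappa\gamma j}{2}\,\Delta^2=\theta(2j)^2\Delta^2.$$
This proves $\mathcal S(2j)$, and by induction $\mathcal S(J)$. Since $J\Delta>r/(4L)$, we may take $\eta=\theta/(16L^2)$. ■

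**THEOREM 4.4.** *There are positive constants $\epsilon,\eta,\rho,p_0$, depending only on $V,L,\tau,H,C$, with the following property. Suppose that (4.1) holds and that*
$$|x_0|\le r/4,\qquad\Delta_0\le\rho r,\qquad|\nabla F(x_0)|\le C\Delta_0.$$
*Then with probability at least $p_0$, one of the following occurs:*

*(i) the local process is never stopped and has at most one successful iteration;*

*(ii) before it is stopped, a run of consecutive successful iterations lowers the current objective by at least $\eta r^2$.*

*Proof.* Take $N_1$ from Lemma 4.2, and put
$$M_0=\tau(L/\kappa+C)+2L,\qquad M=\tau^{N_1}(M_0+2LN_1)+C.$$
Take $N,\epsilon_1,\eta$ from Lemma 4.3 for this $M$. Set
$$\epsilon=\min\{\epsilon_1,\mu\kappa^2/4\},\qquad\rho=\frac1{4L(N+N_1+3)}.$$
At most $N_1+2$ steps are accepted before we invoke Lemma 4.3. All trial points up to then have norm at most $r/2$, so the hypotheses on position and mesh size in both lemmas hold.

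If no iteration succeeds, (i) holds. Otherwise let $k_1-1$ be the first successful iteration. Either it is iteration $0$ or it follows a failure. In both cases (4.3) and (4.4) give $|g_{k_1}|\le M_0\Delta_{k_1}$.

Let $k_2$ be the first index $k\ge k_1$ with $|g_k|\ge\kappa\Delta_k/4$. If $k_2>k_1$, require $B_{k_1}=B^*$, which has conditional probability at least $p$. This basis is kept until the next success. By (4.5), a success at an iteration $k$ with $k_1\le k<k_2$ forces $k_2=k+1$. Consequently, if $k_2=\infty$, then (i) holds. No further draws have been restricted while waiting for $k_2$.

If $k_2<\infty$, then iteration $k_2$ is free or has the basis $B^*$. One iteration increases the ratio $|g|/\Delta$ from a value $y$ to at most $\tau y+2L$. Since $\tau\kappa/4+2L\le M_0$, we have $|g_{k_2}|\le M_0\Delta_{k_2}$.

By Lemma 4.2, with conditional probability at least $p^{N_1}$ a tilted iteration is reached within $N_1$ more iterations. There $|h|\le M\Delta$, and Lemma 4.3 applies. Conditioning successively at these stopping times proves the theorem with $p_0=p^{1+N_1+N}/2$. ■

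## 5. Second Order Theorems

The passage from a uniform escape probability to almost sure avoidance is familiar from stochastic approximation; see Pemantle [17]. We use it in the following form. Here $\mathcal F_k$ is generated by the draws up to and including iteration $k$.

**LEMMA 5.1.** *Let $S\subset\mathbb R^n$, and let $\mathcal E$ be an event determined by the draws. Suppose that each point of $S$ has an open neighborhood $O$ and constants $p_0,\bar\Delta>0$ such that*
$$\mathbb P\Big(\mathcal E\cup\{f(x_j)<\inf\nolimits_Of\text{ for some }j\}\ \Big|\ \mathcal F_k\Big)\ge p_0$$
*whenever iteration $k$ is unsuccessful, $x_k\in O$, and $\Delta_k\le\bar\Delta$. Then, almost surely, $\mathcal E$ occurs if some refining subsequence converges to a point of $S$.*

*Proof.* Countably many of the neighborhoods cover $S$, so it suffices to consider one of them. If a refining subsequence converges to a point of $O$, the displayed inequality holds for infinitely many $k$. By Theorem 3.3, the union then occurs almost surely. Its second member is impossible, because $f(x_k)$ is nonincreasing and $x_k\in O$ for arbitrarily large $k$. ■

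### 5.1. Results for Unconstrained Problems

**THEOREM 5.2.** *Let $X=\mathbb R^n$, let $V\subset G\mathbb Z^n$ have the complement property, and run Algorithm 2.3 from any $x_0$ and $\Delta_0$. With probability one, either the sequence $(x_k)$ is eventually constant, or*
$$\nabla f(\hat x)=0\qquad\text{and}\qquad\nabla^2f(\hat x)\succeq0$$
*at every limit $\hat x$ of a refining subsequence near which $f$ is $C^2$.*

*Proof.* Use the coordinates of Lemma 2.2. By Lemma 2.2(a) and Taylor's theorem, $|\nabla f(x_k)|=O(\Delta_k)$ at unsuccessful iterations near $\hat x$ with small $\Delta_k$. Hence $\nabla f(\hat x)=0$.

We apply Lemma 5.1 to the set $S$ of strict saddles and the event $\mathcal E$ that $(x_k)$ is eventually constant. Let $x^*\in S$, and translate it to the origin. Put $H=\nabla^2f(x^*)$ and $C=\tau L\|H\|/\kappa$. Take $\epsilon,\eta,\rho,p_0$ from Theorem 4.4, undoing the normalization of $H$.

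Choose $r$ so that $\|\nabla^2f-H\|\le\epsilon$ on $U$. Let $O$ be an open ball about $x^*$, of radius at most $r/4$, with $\sup_Of-\inf_Of<\eta r^2$. Put $\bar\Delta=\rho r$.

Suppose that iteration $k$ is unsuccessful, $x_k\in O$, and $\Delta_k\le\bar\Delta$. By (4.4), applied to $f/\|H\|$, we have $|\nabla f(x_{k+1})|\le C\Delta_{k+1}$. The iterations from $k+1$ onward therefore form a local process with $F_j=F=f$ to which Theorem 4.4 applies. Outcome (i) implies $\mathcal E$. Outcome (ii) produces a value at most $f(x_k)-\eta r^2<\inf_Of$. ■

Example 4.1 shows that the first alternative cannot be removed. It can, however, be confined to an explicit set of starting points.

**COROLLARY 5.3.** *In Theorem 5.2, let $f\in C^2(\mathbb R^n)$ have bounded sublevel sets, and let $S$ be its set of strict saddles. If*
$$x_0\notin S+\Delta_0G\mathbb Q^n,\tag{5.1}$$
*then convergent refining subsequences exist, and almost surely all their limits satisfy $\nabla f=0$ and $\nabla^2f\succeq0$. Moreover:*

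*(a) For fixed $\Delta_0$, the points violating (5.1) lie in countably many $C^1$ hypersurfaces. They form a countable set if the strict saddles are isolated.*

*(b) If $f$ is real analytic and $\nabla f(x_0)\ne0$, then (5.1) holds for all but countably many $\Delta_0$.*

*Proof.* Existence follows from Theorem 3.1, and stationarity was shown above for all runs. Every iterate lies in $x_0+\Delta_0G\mathbb Q^n$. Under (5.1), an eventually constant sequence therefore cannot have its limit in $S$, and Theorem 5.2 applies.

For (a), let $x^*\in S$, and let $v$ be an eigenvector for a negative eigenvalue of $\nabla^2f(x^*)$. Near $x^*$, the set $S$ lies in $\{v^T\nabla f=0\}$. This is a $C^1$ hypersurface there, because $\nabla^2f(x^*)v\ne0$. Countably many such neighborhoods cover $S$. A set of isolated points is countable.

For (b), fix $z\in G\mathbb Q^n$. The analytic function $t\mapsto\|\nabla f(x_0-tz)\|^2$ is nonzero at $t=0$, so it has at most countably many zeros. ■

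We next show that the complement property is necessary for Theorem 5.2, whatever rules are used to select poll sets, order them, and update the mesh.

**THEOREM 5.4.** *Let $n\ge2$. Consider any GPS method, deterministic or randomized, with an empty SEARCH step and with $D$ contained in the union of two hyperplanes. For every $\Delta_0$ there are a quadratic $f$ and a point $x_0$ such that every run has infinitely many successful iterations and converges to a strict saddle.*

*Proof.* Let $D\subset y^\perp\cup z^\perp$. The vectors $y,z$ are independent, since $D$ spans $\mathbb R^n$. Write $\alpha=y^Tx$ and $\beta=z^Tx$. Put
$$c=\tau^{|w^-|}\max_{d\in D}|y^Td|,\qquad Q=\frac{4c}{\min\{|z^Td|:d\in D,\ z^Td\ne0\}},$$
and define
$$f(x)=\alpha^2+4Q\alpha\beta+Q^2\beta^2.$$
Every point with $\alpha=\beta=0$ is a strict saddle. Choose $x_0$ with $\beta_0=0$ and $|\alpha_0|\le c\Delta_0$, and with $\alpha_0$ outside the rational span of the numbers $\Delta_0y^Td$. Then $\alpha_k\ne0$ for all $k$.

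We claim that $\beta_k=0$ and $|\alpha_k|\le c\Delta_k$ for all $k$. Assume this at iteration $k$. If $z^Td\ne0$, then $y^Td=0$, and the step $\Delta_kd$ changes $f$ by at least
$$Q\Delta_k|z^Td|\,\big(Q\Delta_k|z^Td|-4|\alpha_k|\big)\ge0.$$
So a success keeps $\beta=0$, lowers $|\alpha|$, and does not lower $\Delta$.

At a failure, $D_k$ contains some $d$ with $\alpha_ky^Td<0$, and necessarily $z^Td=0$. Its rejection gives $|\alpha_k|\le\Delta_k|y^Td|/2\le c\Delta_{k+1}$. This proves the claim. Since $\alpha_k\ne0$, the claim also rules out an infinite string of failures.

It remains to prove convergence. An accepted step changes $\alpha$ by an amount $t=\Delta_k|y^Td|$ with $c_1|\alpha_k|\le t<2|\alpha_k|$, for a constant $c_1>0$. All such amounts belong to finitely many geometric progressions of ratio $\tau$. Hence two of them with $t>t'$ satisfy $t-t'\ge c_2t$, for a constant $c_2\in(0,1]$.

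Consider two successive accepted steps, with amounts $t$ and $t'$. If one preserves the sign of $\alpha$, it multiplies $|\alpha|$ by at most $1-c_1$. If both reverse the sign, together they lower $|\alpha|$ by $t-t'>0$, and so multiply it by at most $1-c_1c_2$. Thus $|\alpha|$ decays geometrically along the successes. The accepted steps have length $O(|\alpha_k|)$, so $(x_k)$ converges to a point with $\alpha=\beta=0$. ■

By Theorem 3.1, this limit is the limit of a refining subsequence. Theorems 5.2 and 5.4 therefore give a characterization. A finite set of lines spanned by vectors of $G\mathbb Z^n$ carries a GPS method with an empty SEARCH step and the guarantee of Theorem 5.2 if and only if the lines do not lie in two hyperplanes. The least possible number of lines is $2n-1$.

### 5.2. Results for Linearly Constrained Problems

We split the poll into normal and tangential directions, as in [15], and let the tolerance for nearly active constraints shrink with the mesh size, as in [13]. This replaces the fixed-tolerance conformity assumption of [1].

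Write $\sigma_i(x)=a_i^Tx-b_i$. Call an index set $I$ *independent* if the vectors $a_i$, $i\in I$, are linearly independent. For such a set let
$$\mathcal N_I=\{s:a_i^Ts=0,\ i\in I\},$$
and let $P_I$ be the orthogonal projector onto $\mathcal N_I$. Since the $a_i$ are rational, we can fix:

- integer vectors $q_i^I\in\mathcal N_I^\perp$, $i\in I$, with $a_i^Tq_i^I>0$ and $a_j^Tq_i^I=0$ for $j\in I\setminus\{i\}$;
- if $\mathcal N_I\ne\{0\}$, a set $V_I\subset\mathcal N_I\cap\mathbb Z^n$ with the complement property in $\mathcal N_I$, and an integer $L_I$ satisfying (2.2) for $V_I$.

At iteration $k$, the *working set* is $I_k=\{i:\sigma_i(x_k)\le\sqrt{\Delta_k}\}$, replaced by $\emptyset$ if it is not independent. The method first polls $x_k\pm\Delta_kq_i^{I_k}$, $i\in I_k$, in a fixed order.

If none of these points is an improvement and $\mathcal N_{I_k}\ne\{0\}$, it makes a *tangential poll*. This consists of steps 1 and 2 of Algorithm 2.3 for $V_{I_k}$ and $L_{I_k}$, with a fresh draw. Each working set keeps its own basis, which is retained precisely when the last tangential poll with that working set failed. Acceptance and the mesh update are as in step 3.

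This is again a GPS method with an empty SEARCH step and at most $2n$ evaluations per iteration.

**THEOREM 5.5.** *Run this method from any $x_0\in X$ and $\Delta_0>0$. With probability one, the following holds for every limit $\hat x$ of a refining subsequence near which $f$ is $C^2$ and whose active set $I$ is independent.*

*(a) $\nabla f(\hat x)=\sum_{i\in I}\lambda_ia_i$ with all $\lambda_i\ge0$.*

*(b) If all $\lambda_i>0$, then either*
$$s^T\nabla^2f(\hat x)s\ge0\quad\text{for all }s\in\mathcal N_I,\tag{5.2}$$
*or $P_Ix_k=P_I\hat x$ for all large $k$.*

*For fixed $\Delta_0$ and all $x_0$ outside a Lebesgue null set, the second alternative in (b) can be dropped.*

*Proof.* Let $x^*\in X$ have independent active set $I$, with $f$ of class $C^2$ nearby. If $x_k$ is near $x^*$ and $\Delta_k$ is small, then $I_k\subseteq I$. The constraints outside $I_k$ have slack greater than $\sqrt{\Delta_k}$, so no poll step violates them. All tangential trial points and all points $x_k+\Delta_kq_i^{I_k}$ are therefore feasible.

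*Part (a).* If a refining subsequence converges to $x^*$, pass to a further subsequence on which $I_k=J$ and $D_k$ are constant. In the limit, the failed polls give $\nabla f(x^*)\perp\mathcal N_J$ and $\nabla f(x^*)^Tq_i^J\ge0$ for $i\in J$. This proves (a).

*Part (b).* Fix an independent set $I$. Let $S_I$ consist of the points with active set $I$, near which $f$ is $C^2$, at which (a) holds with positive multipliers and (5.2) fails. We apply Lemma 5.1 to $S_I$ and the event $\mathcal E$ that $P_Ix_k$ is eventually constant.

Let $x^*\in S_I$, and write $q_i=q_i^I$ and $c_i=a_i^Tq_i$. Positivity and uniqueness of the multipliers give $\nabla f(x^*)^Tq_i>0$ for $i\in I$, and $\nabla f(x^*)\not\perp\mathcal N_J$ for $J\subsetneq I$. Hence there is a closed ball $\Omega$ about $x^*$ such that, for iterates in $\Omega$ and all sufficiently small mesh sizes:

1. an iteration with $I_k\ne I$ is successful;
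2. if $I_k=I$, then $x_k+\Delta_kq_i$ is not an improvement, and $x_k-\Delta_kq_i$ is an improvement exactly when $\sigma_i(x_k)\ge c_i\Delta_k$.

Suppose that such an iteration $k$ is unsuccessful. Then $I_k=I$ and $\sigma_i(x_k)<c_i\Delta_k$ for $i\in I$. While the iterates remain in $\Omega$, these slacks do not increase. After each refinement they satisfy $\sigma_i<\tau c_i\Delta\le\sqrt\Delta$, so the working set remains $I$.

After each refinement, normal steps first replace every $\sigma_i$ by its remainder modulo $c_i\Delta$. Every later iteration with that mesh size reaches the tangential poll.

Write the iterates as $x^*+\xi+\nu$, with $\xi\in\mathcal N_I$ and $\nu=\sum_{i\in I}\sigma_iq_i/c_i$. At the tangential polls with mesh size $\tau^{-j}\Delta_{k+1}$, the vector $\nu$ has a single value $\nu_j$. This value is determined by $(x_k,\Delta_k)$ and satisfies
$$\|\nu_j\|\le\tau^{-j}\Delta_{k+1}\sum_{i\in I}\|q_i\|.$$
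The tangential polls after iteration $k$ thus form the local process on $\mathcal N_I$, in the coordinates of Lemma 2.2 for $V_I$, with
$$F(\xi)=f(x^*+\xi),\qquad F_j(\xi)=f(x^*+\xi+\nu_j),\qquad H=\nabla^2F(0).$$
The matrix $H$ has a negative eigenvalue because (5.2) fails.

The Lipschitz constant of $\nabla f$ on $\Omega$, together with the fixed data of the method, provides a constant $C$ for the third bound in (4.1). Since the tangential poll at iteration $k$ failed, Lemma 2.2(a) lets us enlarge $C$ so that also $|\nabla F(\xi_k)|\le C\Delta_{k+1}$. This constant does not depend on $k$, $r$, or $\epsilon$.

Take $\epsilon,\eta,\rho,p_0$ from Theorem 4.4. Choose $r$, and then $\bar\Delta\le\rho r$, so small that all points $x^*+\xi+\nu$ with $|\xi|\le r$ and $\|\nu\|\le\bar\Delta\sum_i\|q_i\|$ lie in $\Omega$, and the Hessians with respect to $\xi$ at these points are within $\epsilon$ of $H$. We also take $\bar\Delta$ small enough for all the statements above.

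Finally, choose an open neighborhood $O\subset\Omega$ of $x^*$ on which $|\xi|\le r/4$ and $\sup_Of-\inf_Of<\eta r^2$. Outcome (i) of Theorem 4.4 implies $\mathcal E$, and outcome (ii) gives a value below $\inf_Of$. Lemma 5.1 proves (b), since there are finitely many sets $I$.

*The exceptional starting points.* If the second alternative holds with $\hat x\in S_I$, then
$$P_Ix_0\in P_IS_I+\Delta_0P_I\mathbb Q^n.$$
The argument for Corollary 5.3(a), applied to $F$, shows that $P_IS_I$ lies in countably many $C^1$ hypersurfaces of $\mathcal N_I$. The set of such $x_0$ is therefore null in $\mathbb R^n$. ■

With positive multipliers, $\mathcal N_I$ is the whole critical cone. Thus (5.2) is the classical second order necessary condition.

## 6. Concluding Remarks

The restriction of the second order theory in [1] to poll directions is not forced by the finiteness of the direction set. For the randomized GPS methods above, applied to $C^2$ objectives, we have proved the following.

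- Without constraints, from every starting point, almost surely either the iterates are eventually constant or all limits of refining subsequences have positive semidefinite Hessian (Theorem 5.2).
- With bounded sublevel sets, the exception matters only for a null set of starting points, and only for a countable set if the strict saddles are isolated (Corollary 5.3).
- Among GPS methods with an empty SEARCH step, the guarantee for every starting point requires the complement property, and $2n-1$ lines are necessary and sufficient (Theorems 5.2 and 5.4).
- With rational linear constraints and almost every starting point, the reduced Hessian is almost surely positive semidefinite at limits of refining subsequences that satisfy linear independence and strict complementarity (Theorem 5.5).

The results are asymptotic. We have not optimized the length ratio (2.2), and the escape probability in Theorem 4.4 is too small to give a useful complexity bound. We leave open whether strict complementarity can be removed from Theorem 5.5.

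## REFERENCES

[1] M. A. Abramson, *Second-order behavior of pattern search*, SIAM J. Optim., 16 (2005), pp. 515–530.

[2] M. A. Abramson and C. Audet, *Convergence of mesh adaptive direct search to second-order stationary points*, SIAM J. Optim., 17 (2006), pp. 606–619.

[3] M. A. Abramson, L. Frimannslund, and T. Steihaug, *A subclass of generating set search with convergence to second-order stationary points*, Optim. Methods Softw., 29 (2014), pp. 900–918.

[4] C. Audet, *Convergence results for pattern search algorithms are tight*, Optim. Eng., 5 (2004), pp. 101–122.

[5] C. Audet, P.-Y. Bouchet, and L. Bourdin, *Convergence towards a local minimum by direct search methods with a covering step*, arXiv:2401.07097, 2024.

[6] C. Audet and J. E. Dennis, Jr., *Analysis of generalized pattern searches*, SIAM J. Optim., 13 (2003), pp. 889–903.

[7] R. Balan, P. Casazza, and D. Edidin, *On signal reconstruction without phase*, Appl. Comput. Harmon. Anal., 20 (2006), pp. 345–356.

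[8] Z. Chen, Y. Li, and Z. Li, *Randomized coordinate gradient descent almost surely escapes strict saddle points*, arXiv:2508.07535, 2025.

[9] Z. Chen, Y. Li, and J. Lu, *On the global convergence of randomized coordinate gradient descent for non-convex optimization*, arXiv:2101.01323, 2021.

[10] R. Durrett, *Probability: Theory and Examples*, 5th ed., Cambridge University Press, 2019.

[11] K. J. Dzahini and S. M. Wild, *Direct search for stochastic optimization in random subspaces with zeroth-, first-, and second-order convergence and expected complexity*, arXiv:2403.13320, 2024.

[12] S. Gratton, C. W. Royer, and L. N. Vicente, *A second-order globally convergent direct-search method and its worst-case complexity*, Optimization, 65 (2016), pp. 1105–1128.

[13] T. G. Kolda, R. M. Lewis, and V. Torczon, *Stationarity results for generating set search for linearly constrained optimization*, SIAM J. Optim., 17 (2006), pp. 943–968.

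[14] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, *First-order methods almost always avoid strict saddle points*, Math. Program., 176 (2019), pp. 311–337.

[15] R. M. Lewis and V. Torczon, *Pattern search methods for linearly constrained minimization*, SIAM J. Optim., 10 (2000), pp. 917–941.

[16] A. Lucchi, A. Orvieto, and A. Solomou, *On the second-order convergence properties of random search methods*, arXiv:2110.13265, 2021.

[17] R. Pemantle, *Nonconvergence to unstable points in urn models and stochastic approximations*, Ann. Probab., 18 (1990), pp. 698–712.

[18] V. Torczon, *On the convergence of pattern search algorithms*, SIAM J. Optim., 7 (1997), pp. 1–25.
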